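\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[A threshold for Lipschitz policies]
{A Sharp Threshold for Near Optimality of Lipschitz Policies for
Controlled Brownian Motion in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

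\begin{abstract}
Pradhan and Y\"uksel showed that Lipschitz policies are near optimal for
nondegenerate controlled diffusions. We ask how large the Lipschitz constant
has to be in high dimension. We consider $\D X_t=U_t\,\D t+\sqrt\nu\,\D W_t$ in
$\Rd$, with actions in a convex compact subset of the unit ball, bounded
$1$-Lipschitz state costs and a convex control cost. For horizon one, and for
discount rate one, the Lipschitz constant that guarantees a fixed small loss in
all dimensions has exact order $\Lambda=1/(\nu\log(1+1/\nu))$ as $\nu\to0$.
Smooth $L$-Lipschitz policies achieve loss at most $17\sqrt{\Lambda/L}$ in every
dimension. Conversely, we construct a finite horizon problem, in dimension of
order $\nu^{-1}\log^3(1/\nu)$, in which feedback gains nearly $1/4$ or more over
the zero control, while every Markov policy whose Lipschitz constant is a small
multiple of $\Lambda$ gains almost nothing. Hence, for horizon one and a fixed
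accuracy below $1/4$, the Lipschitz constant needed in $\Rd$ in the worst case
over these problems and over $\nu$ lies between constant multiples of
$d/\log^4d$ and $d/\log d$. The lower bound rests on a pointwise inequality for
the logarithmic gradient of the closed-loop density.
\end{abstract}

\keywords{controlled diffusions, near optimality, Lipschitz policy, high
dimension, lower bound, Fokker--Planck equation}
\subjclass[2020]{Primary: 93E20, 60J60. Secondary: 35Q84}

\maketitle

\section{Introduction and the Size of Lipschitz Constants}

Pradhan and Y\"uksel \cite{PY} justify the common restriction to Lipschitz or
smooth policies in the control of nondegenerate diffusions. They show that such
policies are dense in the Borkar topology \cite{Bor89}, and they deduce near
optimality from the continuity of the cost \cite{PY-EJP}. This argument gives no
bound on the Lipschitz constant $L$ of the policy.

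The uses of Lipschitz policies described in \cite{PY} depend on the size of $L$.
In learning, $L$ measures the size of the policy class. In the analysis of time
discretizations and of perturbed models over a horizon $T$, Gronwall's
inequality produces a factor $e^{LT}$. One would therefore like to strengthen
\cite{PY} by a bound on $L$ that depends only on the accuracy and on the size and
Lipschitz constants of the data, or that grows slowly with the dimension. We show
that this is impossible, even when the drift is the control itself and control is
free of charge.

Two groups of earlier results bear on this question.
\begin{itemize}
\item \textbf{Regular near optimal policies.}
Constructions of $\epsilon$-optimal Markov policies go back to
\cite[Chapter~5]{Krylov}. Near optimality of Lipschitz policies has been extended
to regime-switching diffusions \cite{PR} and to time-discretized degenerate
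diffusions \cite{BCSW}. Remark~4.13 of \cite{BCSW} points out that no bound on
$L$ results. Regularization gives H\"older continuous relaxed feedback in
\cite{RZ}. For risk-averse problems, \cite{BBP} constructs $O(\epsilon)$-optimal
feedback with $L=O(1/\epsilon)$, with constants that depend on the model. In
\cite{VXZZ}, upper and lower bounds of order $1/K$ are obtained when $K$ is the
Lipschitz constant of the drift of an auxiliary diffusion that generates the
actions. These results do not determine how $L$ must grow with the dimension.

\item \textbf{Obstructions for Lipschitz maps of Gaussian noise.}
A map with a small Lipschitz constant cannot transform a Gaussian vector into a
distribution with well separated modes \cite{SDDD}. Related obstructions are
known for stable optimization and sampling algorithms in spin glasses
\cite{HS,EMS}. Under an information--computation gap, \cite{MV} shows that
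diffusion samplers fail if their drifts are sufficiently Lipschitz and nearly
optimal for score matching among polynomial-time drifts. In our setting, with
noise variance $\nu$, Gronwall's inequality shows that the state at time one is a
$\sqrt\nu e^L$-Lipschitz function of the white noise. Concentration of measure
thus gives information only while $L\le\frac12\log(1/\nu)$. The threshold found
here is exponentially larger, and it involves no computational hypothesis.
\end{itemize}

\subsection*{Contributions and main results}
We study $\D X_t=U_t\,\D t+\sqrt\nu\,\D W_t$ with actions in a convex compact
subset of the unit ball, bounded $1$-Lipschitz state costs and a convex control
cost. The horizon and the discount rate are one. Put
\begin{equation}\label{ELambda}
\Lambda(\nu)=\frac{1}{\nu\log(1+1/\nu)}\,.
\end{equation}
We prove the following.
\begin{itemize}
\item For the finite horizon and discounted costs, and in every dimension, some
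smooth $L$-Lipschitz policy loses at most $17\sqrt{\Lambda(\nu)/L}$
(Theorem~\ref{TUpper}).

\item For fixed $\epsilon\in(0,1)$ and small $\nu$, there is a finite horizon
problem in dimension $O(\epsilon^{-2}\nu^{-1}\log^3(1/\nu))$ in which every Markov
policy with $L\le10^{-3}\epsilon^2\Lambda(\nu)$ loses at least $\frac14-2\epsilon$
from the origin. Analogous bounds hold for the discounted and exit time costs
(Theorem~\ref{TLower}). So, for the first two criteria, the order $\Lambda(\nu)$
is exact, including the logarithm.

\item For the finite horizon cost and a fixed accuracy in $(0,\frac14)$, the
Lipschitz constant needed in $\Rd$, in the worst case over these problems and
over $\nu$, lies between constant multiples of $d/\log^4d$ and $d/\log d$
(Theorem~\ref{TDim}).
\end{itemize}

In the example, the reward is the largest component of the state along about
$e^{1/(2\nu)}$ nearly orthogonal directions, as in Derrida's random energy model
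\cite{Derrida}. A good controller waits and then pushes the leading component.
For two particles, pushing the leader was studied by McKean and Shepp \cite{MS}.
Informally, an $L$-Lipschitz policy can single out the leader only if its lead is
of order $1/L$. Such a lead has probability about $e^{-\mathrm{const}/(\nu L)}$,
and the time available allows only polynomially many attempts in $1/\nu$. This
suggests \eqref{ELambda}. The proof must also exclude policies that amplify small
differences or store information in the state, and it proceeds differently,
through the Fokker--Planck equation.

Section~\ref{SProblem} describes the model and Section~\ref{SUpper} proves the
upper bound. Section~\ref{SDensity} contains the estimates for the closed-loop
density, which Section~\ref{SExample} applies to the example. The lower bounds
for the costs follow in Section~\ref{SLoss}.

\subsection*{Notation:}
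\begin{itemize}
\item $|\cdot|$ is the Euclidean norm and $\mathcal B_r$ is the open ball of
radius $r$ about the origin.
\item For a matrix, $\|\cdot\|$ is the Hilbert--Schmidt norm. For a random vector,
$\|Y\|_p=(\E|Y|^p)^{1/p}$.
\item $\partial_i=\partial/\partial x_i$, and $\partial_\xi$ is the derivative in
$x$ in the direction $\xi$.
\item $r_+=\max\{r,0\}$ and $[r]_0^m=\min\{r_+,m\}$.
\item $C$ denotes an absolute constant and $C_\epsilon$ a constant that depends
only on $\epsilon$. Both may change from line to line.
\end{itemize}

\section{Description of the problem}\label{SProblem}
Let $\nu>0$ and let $W$ be a standard Wiener process in $\Rd$ with respect to some
filtration. The state satisfies
\begin{equation}\label{ESDE}
\D X_t=U_t\,\D t+\sqrt\nu\,\D W_t,\qquad X_0=x .
\end{equation}
A control $U$ is \emph{admissible} if it is progressively measurable and takes
values in the action set $\Act$. A \emph{Markov policy} is a Borel map
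$v\colon[0,\infty)\times\Rd\to\Act$, used as $U_t=v(t,X_t)$. It is
\emph{stationary} if it does not depend on $t$. We write
\[
\Lip(v)=\sup_{t\ge0}\,\sup_{x\ne y}\frac{|v(t,x)-v(t,y)|}{|x-y|},
\qquad \cL_v=\frac\nu2\Delta+v\cdot\nabla .
\]
A bound on $\Lip(v)$ imposes no regularity in time. Our hypotheses on the action
set, the running cost $c$ and the terminal cost $c_T$ are these.
\begin{itemize}
\item[(H1)] \emph{Bounded actions:} $\Act$ is a nonempty convex compact subset of
$\overline{\mathcal B}_1\subset\Rd$.
\item[(H2)] \emph{Regular costs:} $c(x,\zeta)=c_0(x)+c_1(\zeta)$. The functions
$c_0,c_T\ge0$ are bounded and $1$-Lipschitz, and $c_1\ge0$ is convex and
continuous.
\end{itemize}
These models satisfy assumptions (A1)--(A3) of \cite{PY}. Relaxed controls add
nothing, since replacing a measure on $\Act$ by its barycenter preserves the
trajectory and does not increase the cost. In particular, our lower bounds also
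hold for relaxed policies that are $L$-Lipschitz in the $1$-Wasserstein distance.

\subsection{Cost Criteria}
We take the horizon $T=1$ and the discount rate $\alpha=1$. The \emph{finite
horizon cost} and the \emph{discounted cost} are
\[
\cJ_T(x,U)=\E\Bigl[\int_0^1c(X_t,U_t)\,\D t+c_T(X_1)\Bigr],\qquad
\cJ_\alpha(x,U)=\E\int_0^\infty e^{-t}c(X_t,U_t)\,\D t .
\]
If $\tau(O)$ is the first exit time of $X$ from a ball $O$, the \emph{exit time
cost} with terminal cost $c_e$, and with no running cost or discount, is
$\cJ_e(x,U)=\E\,c_e(X_{\tau(O)})$. The infima over admissible controls are denoted
by $\cJ_T^*(x)$, $\cJ_\alpha^*(x)$ and $\cJ_e^*(x)$.

\subsection{Problems Studied}
Fix a small accuracy. We look for the least $L$ such that every problem
satisfying (H1)--(H2) has a policy of that accuracy with $\Lip(v)\le L$, in two
situations:
\begin{itemize}
\item the noise level $\nu$ is given and the dimension is arbitrary;
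\item the dimension $d$ is given and the noise level is arbitrary.
\end{itemize}
The function $\Lambda$ is decreasing, and the inequality
$\log(1+u)\le u/\sqrt{1+u}$ for $u>0$ gives
\begin{equation}\label{ELambda2}
\Lambda(\nu)\ge\sqrt{1+1/\nu}\ge1 .
\end{equation}

\section{Near Optimality of Smooth Policies above the Threshold}\label{SUpper}
We regularize the value function by a sup-convolution, as in Lasry and Lions
\cite{LL}. An exponential test function then shows that the regularization has
little effect along the closed-loop trajectory.

\begin{theorem}\label{TUpper}
Suppose that {\rm(H1)--(H2)} hold, and let $d\ge1$, $\nu>0$ and $L>0$.
\begin{itemize}
\item[(i)] \emph{Finite horizon cost:} there is a smooth Markov policy $v$ with
$\Lip(v)\le L$ and
\[\cJ_T(x,v)\le\cJ_T^*(x)+17\sqrt{\Lambda(\nu)/L}\qquad\text{for all }x\in\Rd .\]
\item[(ii)] \emph{Discounted cost:} there is a smooth stationary policy $v$ with
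$\Lip(v)\le L$ and
\[\cJ_\alpha(x,v)\le\cJ_\alpha^*(x)+17\sqrt{\Lambda(\nu)/L}
\qquad\text{for all }x\in\Rd .\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $\epsilon=\sqrt{8\Lambda(\nu)/L}$ and $\lambda=\epsilon/(8\Lambda(\nu))$. Then
$\lambda\le\epsilon/8$ and $1/(\epsilon\lambda)=L$.

\emph{Step 1: regularization of the data.}
Replace $c_0$ and $c_T$ by their inf-convolutions with $|\cdot|^2/(2\epsilon)$ and
mollify. This gives $1$-Lipschitz functions
$\tilde c_0,\tilde c_T\in C_b^\infty$, uniformly within $\epsilon$ of $c_0,c_T$,
whose Hessians are at most $\epsilon^{-1}I$. Put
$\tilde c_1=c_1+\frac\epsilon2|\cdot|^2$. For either criterion and every control,
the new cost $\tilde\cJ$ satisfies
\begin{equation}\label{EPert}
-2\epsilon\le\tilde\cJ-\cJ\le\tfrac52\epsilon .
\end{equation}
Let $H(q)=\min_{\zeta\in\Act}[\zeta\cdot q+\tilde c_1(\zeta)]$. This function is
concave. Since $\tilde c_1$ is strongly convex, $\nabla H(q)$ is the unique
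minimizer and $\nabla H$ is $\epsilon^{-1}$-Lipschitz.

The value function $V$ of the new problem is a bounded classical solution of
\begin{equation}\label{EHJB}
\partial_tV+\tfrac\nu2\Delta V+H(\nabla V)+\tilde c_0=\iota V .
\end{equation}
In case (i), $\iota=0$, $V(1,\cdot)=\tilde c_T$ and
$V\in C_b^{1,2}([0,1]\times\Rd)$ \cite[Theorems IV.4.2 and IV.3.1]{FS}. In case
(ii), $\iota=1$ and $V\in C^2(\Rd)$ does not depend on $t$
\cite[Theorem~3.5.6]{ABG}. For a fixed admissible control, a translation of the
initial state translates the whole trajectory. So $V$ is an infimum of
$2$-Lipschitz functions of $x$ with Hessians at most $2\epsilon^{-1}I$. Hence
$|\nabla V|\le2$ and $\nabla^2V\le2\epsilon^{-1}I\le(4\lambda)^{-1}I$.

\emph{Step 2: the policy.}
Let
\[
\bar V(t,x)=\max_{y\in\Rd}\Bigl[V(t,x+y)-\frac{|y|^2}{2\lambda}\Bigr],
\qquad \psi=\bar V-V\in[0,2\lambda].
\]
The maximizer is the unique solution of $y=\lambda\nabla V(t,x+y)$, so
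$|y|\le2\lambda$. By the implicit function theorem, $\bar V\in C^{1,2}$ and, with
$A=\nabla^2V(t,x+y)$,
\[
\partial_t\bar V(t,x)=\partial_tV(t,x+y),\quad
\nabla\bar V(t,x)=\nabla V(t,x+y),\quad
\nabla^2\bar V(t,x)=A(I-\lambda A)^{-1}.
\]
The last matrix is at least $A$, and its eigenvalues lie in
$[-1/\lambda,1/\lambda]$. Therefore $v=\nabla H(\nabla\bar V)$ is a policy with
$\Lip(v)\le L$. Define
\[
r=H(\nabla\bar V)-H(\nabla V)-v\cdot\nabla\psi
=v\cdot\nabla V+\tilde c_1(v)-H(\nabla V).
\]
The properties of $H$ give $0\le r\le|\nabla\psi|^2/(2\epsilon)$. By
\eqref{EHJB} and It\^o's formula, the loss of $v$ in the new problem is
$\E\int_0^1r(t,X_t)\,\D t$ in case (i) and $\E\int_0^\infty e^{-t}r(X_t)\,\D t$ in
case (ii).

\emph{Step 3: the loss.}
Subtract \eqref{EHJB} at $x$ from \eqref{EHJB} at $x+y$. Using
$\nabla^2\bar V\ge A$, $V(t,x+y)\ge V(t,x)$ and $|y|\le2\lambda$, we get
\[(\partial_t+\cL_v)\psi\ge-r-2\lambda .\]
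Let $b=2/(\epsilon\nu)$ and $G=(e^{b\psi}-1)/b$. By \eqref{ELambda2},
$2\lambda e^{2b\lambda}=2\lambda\sqrt{1+1/\nu}\le\epsilon/4$. Thus
$0\le G\le\epsilon/4$ and
\[
(\partial_t+\cL_v)G
=e^{b\psi}\bigl[(\partial_t+\cL_v)\psi+\epsilon^{-1}|\nabla\psi|^2\bigr]
\ge e^{b\psi}(r-2\lambda)\ge r-\epsilon/4 .
\]
Apply It\^o's formula to $G$ in case (i) and to $e^{-t}G$ in case (ii). Since
$\nabla G$ is bounded, it shows that the loss in the new problem is at most
$\epsilon/2$. By \eqref{EPert}, the loss in the original problem is at most
$5\epsilon$.

Finally, $v$ is uniformly continuous, because $\partial_t\bar V$ and
$\nabla^2\bar V$ are bounded. In case (i), extend it constantly in $t$ outside
$[0,1]$. Its mollifications take values in $\Act$, are $L$-Lipschitz in $x$, and
converge uniformly. By Gronwall's inequality their costs converge uniformly in
$x$. One of them therefore loses at most $6\epsilon\le17\sqrt{\Lambda(\nu)/L}$.
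\end{proof}

\section{Estimates for the Closed-Loop Density}\label{SDensity}
In this section and the next, $\Act=\overline{\mathcal B}_1$ and $X_0=0$. Call a
Markov policy \emph{regular} if it is smooth and has compact support in
$(0,\infty)\times\Rd$. Fix a regular policy $v$ with $\Lip(v)\le L$. The density
$\rho(t,\cdot)$ of $X_t$ is smooth and positive, is bounded for $t$ in compact
subsets of $(0,\infty)$, and solves
$\partial_t\rho=\frac\nu2\Delta\rho-\dv(v\rho)$; see \cite{Friedman}. Define
\begin{equation}\label{Etheta}
\theta(t,x)=x+\nu t\,\nabla\log\rho(t,x),\qquad\Theta_t=\theta(t,X_t).
\end{equation}
This is Tweedie's formula \cite{Efron}: if $X_t$ were $\sqrt\nu W_t$ plus an
independent displacement, $\Theta_t$ would be the conditional mean of that
displacement. The next lemma extends the familiar computation of Fisher
information along the heat flow (compare \cite{LT}) to functions of both $X_t$
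and $\Theta_t$.

For a smooth function $F(t,x,y)$ and a unit vector $\xi$, put
\begin{align}
\cG F&=\partial_tF+v\cdot(\nabla_xF+\nabla_yF)+\frac\nu2\Delta_xF
+\nu t\sum_i\partial_iv\cdot\nabla_xF_{y_i}\notag\\
&\qquad+\nu\sum_{i,j}F_{y_iy_j}
\Bigl(t\,\partial_iv-\frac12\nabla\theta_i\Bigr)\cdot\nabla\theta_j,\label{EG}\\
\cI_\xi F&=\nu t\bigl(\xi\cdot\nabla_xF+\partial_\xi\theta\cdot\nabla_yF\bigr)
-\langle x-y,\xi\rangle F.\label{EI}
\end{align}
All such expressions are evaluated at $y=\theta(t,x)$ and, under an expectation,
at $x=X_t$.

\begin{lemma}\label{LIdent}
If $F$ and its derivatives have polynomial growth, then for $0<t\le1$,
\[\frac{\D}{\D t}\E F=\E\,\cG F,\qquad\E\,\cI_\xi F=0 .\]
The second identity also holds for bounded Lipschitz functions of $x$ alone.
\end{lemma}

\begin{proof}
We first check integrability. Let $\gamma(t,\cdot)$ be the density of
$\sqrt\nu W_t$. Choose $t_0\in(0,1)$ and $R$ so that $v=0$ if $t\le t_0$ or
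$|x|\ge R$. For $t\le t_0$ we have $\rho=\gamma$ and $\theta=0$. The ratio
$\rho/\gamma$ lies between two positive constants on
$[t_0,1]\times\overline{\mathcal B}_R$. By the maximum principle for bounded
solutions of the heat equation outside this ball, the same is true on
$[t_0,1]\times\Rd$. Interior estimates for the heat equation now bound each
derivative of $\rho$ by $M\gamma e^{M|x|}$ on this set, for some $M$. Hence
$\theta$ and its derivatives grow at most exponentially, while $\rho$ has Gaussian
decay. This justifies the operations below.

Since $\rho\,(\theta-x)=\nu t\nabla\rho$, the second identity is an integration by
parts in the direction $\xi$. For the first, the equation for $\rho$ and the
relation $\rho\theta_i=x_i\rho+\nu t\,\partial_i\rho$ give
\[
\partial_t(\rho\theta_i)=\tfrac\nu2\Delta(\rho\theta_i)-\dv(v\rho\theta_i)
+\rho v_i-\nu t\dv(\rho\,\partial_iv).
\]
Subtracting $\theta_i\partial_t\rho$, we obtain
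\begin{equation}\label{EthetaPDE}
\rho\,(\partial_t+\cL_v)\theta_i
=\rho v_i+\nu\dv\bigl(\rho\,(\nabla\theta_i-t\,\partial_iv)\bigr).
\end{equation}
By It\^o's formula, $\frac{\D}{\D t}\E F$ is the expectation of
\begin{multline*}
\partial_tF+v\cdot\nabla_xF+\frac\nu2\Delta_xF
+\nu\sum_i\nabla\theta_i\cdot\nabla_xF_{y_i}\\
+\frac\nu2\sum_{i,j}F_{y_iy_j}\nabla\theta_i\cdot\nabla\theta_j
+\sum_iF_{y_i}(\partial_t+\cL_v)\theta_i .
\end{multline*}
By \eqref{EthetaPDE} and an integration by parts, the last sum has the same
expectation as
\[
v\cdot\nabla_yF-\nu\sum_i\Bigl(\nabla_xF_{y_i}
+\sum_jF_{y_iy_j}\nabla\theta_j\Bigr)\cdot(\nabla\theta_i-t\,\partial_iv).
\]
Adding the terms gives \eqref{EG}.
\end{proof}

Because the control is bounded, the size of $\Theta_t$ depends at most
logarithmically on $d$ and $L$.

\begin{lemma}\label{LMoment}
For $0<t\le1$ and $p\ge2$ we have $\|\Theta_t\|_p\le C\sqrt p\,\log(2+\nu dL^2)$.
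\end{lemma}

\begin{proof}
Fix $t$ and write $A_\tau=(X_t-X_{t-\tau})/\tau$ for $0<\tau\le t$.

\emph{Step 1: one time scale.}
Let $\tau\le t/2$, $D=A_{2\tau}-A_\tau$ and $m=\E[D\mid X_t]$. We claim that
\begin{equation}\label{EHaar}
\|m\|_p\le C\sqrt p .
\end{equation}
Put $\kappa^2=2\tau/\nu$ and
\[
Z=\frac1{\sqrt\nu}\int_{t-2\tau}^tv(s,X_s)\cdot\D W_s
+\frac1{2\nu}\int_{t-2\tau}^t|v(s,X_s)|^2\,\D s .
\]
The martingale part has quadratic variation at most $\kappa^2$. Hence, for $q\ge2$
and $\mu\ge0$,
\begin{equation}\label{EZ}
\|Z\|_q\le C\kappa\sqrt q+\kappa^2/2,\qquad
\E e^{-\mu Z}\le e^{\mu^2\kappa^2/2}.
\end{equation}
Under $\D\QQ=e^{-Z}\D\PP$, the process $X$ has no drift on $[t-2\tau,t]$. The
vector $2\tau D$ is the difference of its increments over the two halves of this
interval. So, under $\QQ$, the vector $D$ is centered Gaussian with covariance
$\kappa^{-2}I$ and is independent of $X_t$. With $Y=\log\E[e^{-Z}\mid X_t]$,
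Bayes' formula gives
\[
\E\bigl[e^{\kappa^2m\cdot D-Z}\mid X_t\bigr]=e^{\kappa^2|m|^2/2+Y}.
\]
By Jensen's inequality,
\begin{equation}\label{EKL}
\tfrac12\kappa^2|m|^2\le\E[Z\mid X_t]+Y .
\end{equation}
It suffices to bound the $L^p$ norm of the right side by $C\kappa^2p$.

Suppose that $\kappa^2p\le1$. The right side of \eqref{EKL} is at most
$\E[Z+e^{-Z}-1\mid X_t]\le\E[Z^2(1+e^{-Z})\mid X_t]$. By \eqref{EZ}, its $L^p$ norm
is at most $\|Z\|_{4p}^2(1+\|e^{-Z}\|_{2p})\le C\kappa^2p$.

Suppose that $\kappa^2p>1$, so that $\kappa\sqrt p\le\kappa^2p$ and
$\|Z\|_p\le C\kappa^2p$. Take $\mu=1+\sqrt p/\kappa$. Jensen's inequality and
\eqref{EZ} give $\E e^{\mu Y}\le e^{\mu^2\kappa^2/2}$. Therefore
$\PP(Y>\mu\kappa^2/2+s/\mu)\le e^{-s}$ for $s\ge0$, and
$\|Y_+\|_p\le\mu\kappa^2/2+p/\mu\le C\kappa^2p$. This proves \eqref{EHaar}.

\emph{Step 2: summing the scales.}
We use an integration by parts formula of the type in \cite{Wang}, and include its
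proof. Let $f\in C_c^\infty(\Rd)$, $u(s,x)=\E[f(X_t)\mid X_s=x]$ and
$h_s=(s-t+\tau)/\tau$. Since
$(\partial_s+\cL_v)\partial_iu=-\partial_iv\cdot\nabla u$, It\^o's formula for
$h_s\partial_iu(s,X_s)$ gives
\[
\E\,\partial_if(X_t)
=\E\int_{t-\tau}^t\bigl(\tau^{-1}\partial_iu-h_s\,\partial_iv\cdot\nabla u\bigr)
(s,X_s)\,\D s .
\]
Also $f(X_t)=\E f(X_t)+\sqrt\nu\int_0^t\nabla u\cdot\D W_s$. Define the vector $N$
by $N_i=\sqrt\nu\int_{t-\tau}^th_s\,\partial_iv\cdot\D W_s$. By the It\^o isometry,
\[
\nu\,\E\nabla f(X_t)
=\E\Bigl[f(X_t)\Bigl(\sqrt\nu\,\frac{W_t-W_{t-\tau}}\tau-N\Bigr)\Bigr].
\]
The left side equals $-\nu\E[f(X_t)\nabla\log\rho(t,X_t)]$. Since $f$ is arbitrary
and $X_t=tA_t$, it follows that
\[
\Theta_t=t\,\E\Bigl[A_t-A_\tau+\frac1\tau\int_{t-\tau}^tv(s,X_s)\,\D s+N
\Bigm|X_t\Bigr].
\]
Take $\tau=2^{-J}t$ with $J=\lceil\log_2(2+\nu dL^2)\rceil$. Since
$\|\nabla v\|^2\le dL^2$, It\^o's formula for $|\cdot|^p$ gives
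$\|N\|_p\le\sqrt{p\,\nu\tau dL^2}\le\sqrt p$. The average of $v$ has norm at most
one. Finally, $A_t-A_\tau$ is a sum of $J$ differences to which \eqref{EHaar}
applies.
\end{proof}

\section{An Example in Which Lipschitz Policies Cannot Push the Leader}
\label{SExample}
Fix $\epsilon\in(0,1)$ and write $\ell=\log(1/\nu)$. Below, ``$\nu$ small'' means
$\nu\le\nu_\epsilon$, where $\nu_\epsilon>0$ depends only on $\epsilon$. We assume
that
\begin{equation}\label{EDim}
C_0\,\epsilon^{-2}\nu^{-1}\ell^3\le d\le\nu^{-2},
\end{equation}
with an absolute constant $C_0$ chosen in a moment. Put
\begin{equation}\label{EParam}
\delta=\frac\epsilon7,\qquad L=\frac{\delta^2}{18\nu\ell},\qquad
\beta=\frac{6\ell}\delta,\qquad\text{so that}\qquad
3\nu\beta L=\delta,\qquad e^{-\beta\delta}=\nu^6 .
\end{equation}
For small $\nu$ we have $L,\beta,\nu d\ge1$ and $\nu dL^2\le\nu^{-3}$. Let $p$ be
the least even integer with $p\ge6\ell$. By Lemma~\ref{LMoment}, there is an
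absolute constant $C_1\ge1$ such that every regular policy with $\Lip(v)\le L$
satisfies
\begin{equation}\label{EK}
\sup_{0<t\le1}\|\Theta_t\|_{p+1}\le K/e,\qquad\text{where }K=C_1\ell^{3/2}.
\end{equation}
Let $k=\lfloor16K^2/\delta^2\rfloor+1$. We take $C_0=2000\,C_1^2$, so that
\eqref{EDim} implies $d\ge2k/\nu$.

The directions in the example form a random code.

\begin{lemma}\label{LCode}
Let $\nu$ be small and let \eqref{EDim} hold. There is a set $\Xi$ of
$\lfloor e^{1/(2\nu)}\rfloor$ unit vectors in $\Rd$ such that
\begin{itemize}
\item[(a)] $\langle\xi,\xi'\rangle\le1/\ell$ for distinct $\xi,\xi'\in\Xi$;
\item[(b)] for each $y$ with $|y|\le2K$, fewer than $k$ elements of $\Xi$ satisfy
$\langle y,\xi\rangle\ge\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Draw the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By
Hoeffding's inequality, the probability that two of the draws have inner product
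above $1/\ell$ is at most $e^{1/\nu-d/(2\ell^2)}$, which tends to zero.

If $Y$ is $k^{-1/2}$ times a sum of $k$ independent signs and $G$ is an
independent standard normal variable, then
$\E e^{Y^2/4}=\E e^{YG/\sqrt2}\le\E e^{G^2/4}=\sqrt2$. So the sum of $k$ given draws
has norm above $2\sqrt k$ with probability at most $2^{d/2}e^{-d}\le e^{-d/2}$.
There are at most $e^{k/(2\nu)}\le e^{d/4}$ such sums. Hence some outcome satisfies
(a) and has all these sums of norm at most $2\sqrt k$. If (b) failed for it, we
would have $k\delta\le4K\sqrt k$, contrary to the choice of $k$.
\end{proof}

Fix such a set and define the $1$-Lipschitz function
\[g(x)=\max_{\xi\in\Xi}\,\langle x,\xi\rangle .\]
For $0<t\le1$ and $\eta>0$, a union bound gives
\begin{equation}\label{EUnion}
\PP\bigl(g(\sqrt\nu W_t)>\sqrt t+\eta\bigr)
\le e^{1/(2\nu)-(\sqrt t+\eta)^2/(2\nu t)}\le e^{-\eta/\nu}.
\end{equation}
Let $G_0$ and $G_\xi$, $\xi\in\Xi$, be independent standard normal variables. By
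(a) and Slepian's inequality, $g(W_1)$ is stochastically larger than
$\sqrt{1-1/\ell}\,\max_\xi G_\xi+G_0/\sqrt\ell$. Since
$\sqrt\nu\max_\xi G_\xi\to1$ in probability, we conclude that
\begin{equation}\label{EFront}
g(\sqrt\nu W_t)\to\sqrt t\quad\text{in probability as $\nu\to0$, uniformly in $d$
satisfying \eqref{EDim}.}
\end{equation}
The next theorem says that a policy below the threshold cannot raise $g$
appreciably above this uncontrolled level.

\begin{theorem}\label{TConfine}
Let $\nu$ be small, let \eqref{EDim} hold, and let $X_0=0$. Under every Markov
policy $v$ with $|v|\le1$ and $\Lip(v)\le10^{-3}\epsilon^2\Lambda(\nu)$,
\[\PP\bigl(g(X_t)>\sqrt t+\epsilon\bigr)\le\sqrt\nu
\qquad\text{for each }t\in(0,1].\]
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to regular policies.}
Since $L\ge\epsilon^2\Lambda(\nu)/882$, we have $\Lip(v)\le L-1$ for small $\nu$.
Let $v_n$ be a mollification in $(t,x)$, at scale $1/n$, of
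$\ind_{[2/n,2]}(t)\min\{1,(n-|x|)_+\}\,v(t,x)$. Then $v_n$ is regular,
$\Lip(v_n)\le L$, and $\int_0^1\sup_{|x|\le R}|v_n-v|\,\D t\to0$ for every $R$. By
Gronwall's inequality the trajectories converge almost surely. The set
$\{g>\sqrt t+\epsilon\}$ is open, so by Fatou's lemma it suffices to treat a
regular policy with $\Lip(v)\le L$.

\emph{Step 2: a pointwise inequality.}
Let $S(r)=\log(1+e^r)$ and $\varsigma=S'=1/(1+e^{-r})$. We will use
\begin{equation}\label{ELogistic}
|\varsigma''|\le\varsigma'\le\varsigma\le S\le e^r,\qquad\varsigma\le1,\qquad
\varsigma'\le e^{-r},\qquad r_+\le S\le1+r_+ .
\end{equation}
For $\xi\in\Xi$ define
\begin{gather*}
a=\beta\bigl(\langle y,\xi\rangle-(1+\delta)t-3\delta\bigr),\qquad
z=\beta\bigl(\langle x,\xi\rangle-(1+\delta)t-5\delta\bigr),\\
\Phi_\xi=S(a)\varsigma(z),\qquad\Psi_\xi=\varsigma'(a)\varsigma(z).
\end{gather*}
The function $\Phi_\xi$ detects whether the $\xi$-components of both $X_t$ and
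$\Theta_t$ have passed a barrier that moves faster than the control. We claim that
\begin{equation}\label{EKey}
\cG\Phi_\xi+\beta L\,\cI_\xi\Psi_\xi\le L\nu^6 .
\end{equation}
Write $\vartheta=\langle\theta,\xi\rangle$ and $\omega=|\nabla\vartheta|$. By
\eqref{EG},
\begin{align*}
\cG\Phi_\xi
&=\beta\bigl(\langle v,\xi\rangle-1-\delta\bigr)
\bigl[\varsigma(a)\varsigma(z)+S(a)\varsigma'(z)\bigr]
+\tfrac12\nu\beta^2S(a)\varsigma''(z)\\
&\qquad+\nu t\beta^2\varsigma(a)\varsigma'(z)\langle\partial_\xi v,\xi\rangle
+\nu\beta^2\Psi_\xi\bigl(t\,\partial_\xi v\cdot\nabla\vartheta
-\tfrac12\omega^2\bigr).
\end{align*}
We have $\langle v,\xi\rangle\le1$, $|\partial_\xi v|\le L$ and
$\nu\beta\le\nu\beta L\le\delta$. So, by \eqref{ELogistic}, the first three terms
have a nonpositive sum, and
\begin{equation}\label{EKey1}
\cG\Phi_\xi\le\nu\beta^2\Psi_\xi\bigl(L\omega-\tfrac12\omega^2\bigr).
\end{equation}
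By \eqref{EI} and \eqref{ELogistic},
$\cI_\xi\Psi_\xi\le\Psi_\xi\bigl(\nu\beta(1+\omega)-\langle x-y,\xi\rangle\bigr)$.
Moreover
\begin{equation}\label{EDiff}
\langle x-y,\xi\rangle=2\delta+(z-a)/\beta
\end{equation}
and $\Psi_\xi\le e^{z-a}$. Hence
\[
\beta\bigl(\delta-\langle x-y,\xi\rangle\bigr)\Psi_\xi
\le(a-z-\beta\delta)_+\,e^{z-a}\le e^{-\beta\delta}=\nu^6 .
\]
Since $\delta=3\nu\beta L$, this gives
\begin{equation}\label{EKey2}
\beta L\,\cI_\xi\Psi_\xi\le\nu\beta^2\Psi_\xi\,(L+L\omega-3L^2)+L\nu^6 .
\end{equation}
Now add \eqref{EKey1} and \eqref{EKey2}. As $2L\omega-\omega^2/2\le2L^2$ and
$L\le L^2$, we obtain \eqref{EKey}.

The error in \eqref{EKey} cannot be summed over the exponentially large set $\Xi$.
In the next two steps we localize so that fewer than $k$ directions contribute at
each point.

\emph{Step 3: a bound for $\nabla\theta$.}
Put $\Gamma=\nu dL^2+\nu\|\nabla\theta\|^2$. Let $q\ge2$ be even and $F=|y|^q$. The
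Hessian of $F$ lies between $q|y|^{q-2}I$ and $q^2|y|^{q-2}I$. Young's inequality
for this nonnegative quadratic form gives
\[
\cG F\le q|y|^{q-1}+q^2\nu dL^2|y|^{q-2}-\tfrac14q\nu|y|^{q-2}\|\nabla\theta\|^2 .
\]
Since $\Theta_t=0$ for small $t$, Lemma~\ref{LIdent} shows that
$\int_0^1\E\,\cG F\,\D t\ge0$. Taking $q=j+2$ with $j\in\{0,p\}$ and using
\eqref{EK}, we get
\begin{align*}
\int_0^1\E\bigl[|\Theta_t|^j\Gamma\bigr]\D t
&\le\int_0^1\E\bigl[4|\Theta_t|^{j+1}+(4j+9)\nu dL^2|\Theta_t|^j\bigr]\D t\\
&\le(K/e)^j\bigl(4K+(4p+9)\nu^{-3}\bigr).
\end{align*}
Because $e^{-p}\le\nu^6$, it follows that
\begin{equation}\label{EGamma}
\int_0^1\E\bigl[(\nu^6+\ind_{\{|\Theta_t|\ge K\}})\,\Gamma\bigr]\D t
\le C(K+p)\,\nu^3 .
\end{equation}

\emph{Step 4: summing over the directions.}
Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ that equals $0$ on
$(-\infty,1]$ and $1$ on $[2,\infty)$. Put
\[\chi_\xi(y)=\chi(\langle y,\xi\rangle/\delta)\,\bigl(1-\chi(|y|/K)\bigr).\]
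The gradient of $\chi_\xi$ and the operator norm of its Hessian are bounded by
$C_\epsilon$. By Lemma~\ref{LCode}(b), each $y$ lies in the supports of fewer than
$k$ of these functions. By the product rule,
\[
\cG(\chi_\xi\Phi_\xi)+\beta L\,\cI_\xi(\chi_\xi\Psi_\xi)
=\chi_\xi\bigl(\cG\Phi_\xi+\beta L\,\cI_\xi\Psi_\xi\bigr)+R_\xi,
\]
where, with
$B=\Phi_\xi\nabla^2\chi_\xi+\nabla\chi_\xi\otimes\nabla_y\Phi_\xi
+\nabla_y\Phi_\xi\otimes\nabla\chi_\xi$,
\begin{align*}
R_\xi&=\Phi_\xi\,v\cdot\nabla\chi_\xi
+\nu t\sum_i(\chi_\xi)_{y_i}\,\partial_iv\cdot\nabla_x\Phi_\xi\\
&\qquad+\nu\sum_{i,j}B_{ij}\bigl(t\,\partial_iv-\tfrac12\nabla\theta_i\bigr)
\cdot\nabla\theta_j
+\nu t\beta L\,\Psi_\xi\,\partial_\xi\theta\cdot\nabla\chi_\xi .
\end{align*}
By \eqref{ELogistic}, $\Phi_\xi$ and $\Psi_\xi$ are at most $S(a)$, while
$|\nabla_x\Phi_\xi|$ and $|\nabla_y\Phi_\xi|$ are at most $\beta S(a)$. In
particular, $B$ has operator norm at most $C_\epsilon\beta S(a)$. Each of the
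numbers $1$, $\nu L$, $\nu\sqrt dL\|\nabla\theta\|$ and $\nu\|\nabla\theta\|^2$ is
at most $\Gamma$. Therefore $|R_\xi|\le C_\epsilon\beta S(a)\Gamma$.

If $R_\xi\ne0$, then $y$ lies in the support of $\chi_\xi$, and either
$\langle y,\xi\rangle\le2\delta$ or $K\le|y|\le2K$. In the first case
$S(a)\le e^{-\beta\delta}=\nu^6$. In the second, $S(a)\le3\beta K$. Together with
\eqref{EKey}, this yields
\[
\sum_{\xi\in\Xi}\bigl[\cG(\chi_\xi\Phi_\xi)
+\beta L\,\cI_\xi(\chi_\xi\Psi_\xi)\bigr]
\le kL\nu^6+C_\epsilon k\beta^2K\,(\nu^6+\ind_{\{|y|\ge K\}})\,\Gamma .
\]
Take expectations and integrate in time, using both identities of
Lemma~\ref{LIdent} and \eqref{EGamma}. There is no initial term, because
$\chi_\xi(0)=0$. The numbers $k,\beta,K,p$ are at most $C_\epsilon\ell^3$, and
$L\le1/\nu$. So, for small $\nu$,
\begin{equation}\label{ESum}
\E\sum_{\xi\in\Xi}(\chi_\xi\Phi_\xi)(t,X_t,\Theta_t)\le\nu^2,\qquad0<t\le1 .
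\end{equation}

\emph{Step 5: from $\Theta_t$ to the state.}
Fix $t\in(0,1]$ and consider the closed set
\[\mathcal K=\{x'+x''\colon g(x')\le\sqrt t+\delta,\ |x''|\le1\}.\]
Since $|X_t-\sqrt\nu W_t|\le1$, \eqref{EUnion} gives
$\PP(X_t\notin\mathcal K)\le e^{-\delta/\nu}$. Define
\[
f_\xi(x)=\bigl(1-\operatorname{dist}(x,\mathcal K)\bigr)_+\,
\bigl[(\langle x,\xi\rangle-\sqrt t-6\delta)/\delta\bigr]_0^1 .
\]
These functions take values in $[0,1]$ and are $(2/\delta)$-Lipschitz. A point $x$
within distance one of $\mathcal K$ can be written as $x'+x''$ with
$g(x')\le\sqrt t+\delta$ and $|x''|\le2$. If it lies in the support of $f_\xi$,
then $\langle x'',\xi\rangle\ge5\delta$. By Lemma~\ref{LCode}(b), each point
therefore lies in fewer than $k$ of these supports. The identities
$\E\,\cI_\xi f_\xi=0$ now give
\begin{equation}\label{EStein}
\E\sum_\xi f_\xi(X_t)\,\langle X_t-\Theta_t,\xi\rangle\le2\nu k/\delta .
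\end{equation}

On the support of $f_\xi$ we have
$\langle x,\xi\rangle\ge\sqrt t+6\delta\ge(1+\delta)t+5\delta$. There $z\ge0$, so
$a_+\le2\Phi_\xi$. Also $\chi_\xi(y)=1$ if $a>0$ and $|y|\le K$, and always
$a_+\le\beta|y|$. By \eqref{EDiff}, on this support,
\[
\langle x-y,\xi\rangle\ge2\delta-a_+/\beta
\ge2\delta-2\chi_\xi\Phi_\xi-|y|\ind_{\{|y|>K\}} .
\]
By \eqref{EK}, $\E[|\Theta_t|\ind_{\{|\Theta_t|>K\}}]\le K\nu^6$. Combining this
with \eqref{ESum} and \eqref{EStein}, we find
\[2\delta\,\E\sum_\xi f_\xi(X_t)\le2\nu k/\delta+2\nu^2+kK\nu^6 .\]
Finally, $\sum_\xi f_\xi\ge1$ on $\mathcal K\cap\{g>\sqrt t+7\delta\}$. Hence
$\PP(g(X_t)>\sqrt t+\epsilon)\le e^{-\delta/\nu}+C_\epsilon\nu\ell^3$, which is at
most $\sqrt\nu$ for small $\nu$.
\end{proof}

\section{Loss of Optimality below the Threshold}\label{SLoss}
We now compare Lipschitz policies with the control that waits and then pushes the
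leader.

\begin{theorem}\label{TLower}
For each $\epsilon\in(0,1)$ there is $\nu_\epsilon>0$ with the following property.
Let $\nu\le\nu_\epsilon$, let $d$ satisfy \eqref{EDim}, let
$\Act=\overline{\mathcal B}_1$, and let $g$ be as in Section~\ref{SExample}. Then
every Markov policy with $\Lip(v)\le10^{-3}\epsilon^2\Lambda(\nu)$ satisfies the
following bounds.
\begin{itemize}
\item[(i)] \emph{Finite horizon cost:} for $c=0$ and $c_T=2-[g]_0^2$,
\[\cJ_T(0,v)\ge\cJ_T^*(0)+\tfrac14-2\epsilon .\]
\item[(ii)] \emph{Discounted cost:} for $c=1-[g]_0^1$,
\[\cJ_\alpha(0,v)\ge\cJ_\alpha^*(0)+\tfrac1{24e}-2\epsilon .\]
\item[(iii)] \emph{Exit time cost:} for $O=\mathcal B_{\sqrt{\nu d}}$ and
$c_e=2-[g]_0^2$,
\[\cJ_e(0,v)\ge\cJ_e^*(0)+\tfrac14-2\epsilon .\]
\end{itemize}
In case {\rm(i)}, $v$ improves on the zero control by at most $2\epsilon$.
\end{theorem}

\begin{proof}
Here $o(1)$ refers to $\nu\to0$ and is uniform in $d$ and $v$. Let $U^*=0$ on
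$[0,\frac14]$. Afterwards let $U^*=\xi^*$, where $\xi^*\in\Xi$ maximizes
$\langle X_{1/4},\xi\rangle$. The later increments of $W$ are independent of
$\xi^*$. So, under $U^*$ and for $t\ge\frac14$, \eqref{EFront} gives
\begin{equation}\label{EPush}
g(X_t)\ge g(\sqrt\nu W_{1/4})+t-\tfrac14+\sqrt\nu\,\langle W_t-W_{1/4},\xi^*\rangle
\longrightarrow t+\tfrac14\quad\text{in probability.}
\end{equation}

\emph{Finite horizon cost:} by \eqref{EPush}, $\cJ_T(0,U^*)\le\frac34+o(1)$. By
Theorem~\ref{TConfine}, $\cJ_T(0,v)\ge1-\epsilon-\sqrt\nu$. By \eqref{EFront}, the
zero control has cost $1+o(1)$. This proves (i) and the last assertion.

\emph{Discounted cost:} Theorem~\ref{TConfine} and $c\ge0$ give
$\cJ_\alpha(0,v)\ge\int_0^1e^{-t}(1-\sqrt t)\,\D t-\epsilon-\sqrt\nu$. By
\eqref{EFront}, \eqref{EPush} and dominated convergence,
\[
\cJ_\alpha(0,U^*)\le\int_0^{1/4}e^{-t}(1-\sqrt t)\,\D t
+\int_{1/4}^{3/4}e^{-t}\bigl(\tfrac34-t\bigr)\D t+o(1).
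\]
The difference of the main terms is
$\int_{1/4}^1e^{-t}\bigl(\min\{1,t+\frac14\}-\sqrt t\bigr)\D t$. Its integrand is
nonnegative, so it is at least $e^{-1}(\frac58-\frac7{12})=\frac1{24e}$. This
proves (ii).

\emph{Exit time cost:} by Doob's inequality,
$\sup_{t\le2}\bigl||W_t|^2/d-t\bigr|\to0$ in probability. Under any admissible
control, $|X_t-\sqrt\nu W_t|\le2$ for $t\le2$, and $\nu d\to\infty$. Hence
$\tau(O)\to1$ in probability, uniformly over controls. For $\eta\in(0,1)$, the
reflection principle and a union bound give
\[
\PP\Bigl(\sup_{|t-1|\le\eta}\,\max_{\xi\in\Xi}
\sqrt\nu\,|\langle W_t-W_1,\xi\rangle|>2\sqrt\eta\Bigr)\le4e^{1/(2\nu)-2/\nu}.
\]
So $|g(X_{\tau(O)})-g(X_1)|\le\eta+2\sqrt\eta$ with probability $1-o(1)$. Since
$\eta$ is arbitrary, $\cJ_e(0,U)=\cJ_T(0,U)+o(1)$ uniformly in $U$, with $\cJ_T$ as
in (i). The bounds obtained for (i) now give (iii).
\end{proof}

\begin{remark}
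The loss is not caused by the corners of $g$. For $\eta>0$, the regularization of
\cite{LL} followed by mollification replaces each cost function above by a smooth
$1$-Lipschitz function within distance $\eta$, whose Hessian has operator norm at
most $C/\eta$. In (i) and (ii) one may also add the control cost $\eta|\zeta|^2$.
These changes move the cost of every control by at most $2\eta$. So the lower
bounds persist, up to $4\eta$, for smooth data whose first two derivatives are
bounded independently of the dimension.
\end{remark}

We finish with the dependence on the dimension alone. Let $L_d(\epsilon)$ be the
infimum of those $L$ such that, for every $\nu>0$, every problem in $\Rd$
satisfying (H1)--(H2) has a Markov policy with $\Lip(v)\le L$ and
$\cJ_T(0,v)\le\cJ_T^*(0)+\epsilon$.

\begin{theorem}\label{TDim}
For each $\epsilon\in(0,\frac14)$ and all sufficiently large $d$,
\[
\frac1{C_\epsilon}\,\frac d{\log^4d}\le L_d(\epsilon)
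\le\frac C{\epsilon^4}\,\frac d{\log d}\,.
\]
\end{theorem}

\begin{proof}
For the lower bound, put $\epsilon'=(\frac14-\epsilon)/3$ and
$\nu=C_0(\epsilon')^{-2}d^{-1}\log^3d$. For large $d$, \eqref{EDim} holds with
$\epsilon'$ in place of $\epsilon$, and $\Lambda(\nu)\ge d/(C_\epsilon\log^4d)$.
Since $\frac14-2\epsilon'>\epsilon$, Theorem~\ref{TLower}(i) gives the claim.

For the upper bound, suppose first that $\nu\ge\epsilon^2/(25d)$. Then
$\Lambda(\nu)\le25d/(\epsilon^2\log d)$, and Theorem~\ref{TUpper}(i) applies with
$L=289\,\Lambda(\nu)/\epsilon^2$. Suppose next that $\nu<\epsilon^2/(25d)$. For a
measurable $u\colon[0,1]\to\Act$, let $j(u)$ be its cost for the system without
noise. By (H2), every admissible control satisfies
$|\cJ_T(0,U)-\E\,j(U)|\le2\sqrt{\nu d}\le2\epsilon/5$. Choose a deterministic $u$
with $j(u)\le\inf j+\epsilon/5$. The policy $v(t,x)=u(t)$ is then
$\epsilon$-optimal, and $\Lip(v)=0$.
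\end{proof}

\section*{Conclusion}
Lipschitz policies are near optimal for each fixed model considered here, but the
Lipschitz constant may have to grow almost linearly with the dimension. Under
(H1)--(H2), with horizon one or discount rate one, the constant that guarantees a
fixed small loss in all dimensions has exact order $1/(\nu\log(1/\nu))$ as
$\nu\to0$. When the finite horizon bound is expressed through the dimension alone,
a factor $\log^3d$ separates our two estimates. For the exit time cost we have
proved only the lower bound, and we have not treated the ergodic cost.

\end{document}
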